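# Two Hidden Layers Exceed the Approximation Exponent 1/2 + 1/d in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation in $L_2([0,1]^d)$ of the unit ball in variation with respect to half-spaces is studied for multilayer perceptron networks, with the units of all hidden layers counted. For every $d\ge 10$ and every sigmoidal activation function, networks with two hidden layers and $n$ units are shown to achieve the rate $O(n^{-\alpha})$ with $\alpha=\frac12+\frac1{400\sqrt{d\ln d}}$. Their hidden weights are unrestricted, and their output weights have absolute sum at most 10. With at most $50\sqrt{d/\ln d}$ hidden layers and unrestricted weights, $\alpha=\frac12+\frac1{55}\sqrt{(\ln d)/d}$ is achieved. The implied constants depend on $d$. For large $d$, both exponents exceed the limit $\frac12+\frac1d$ known for one hidden layer with bounded output weights.

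## 1 Introduction

The size of a feedforward network is commonly measured by the number $n$ of its hidden units. Maurey (see Pisier [15]), Jones [8] and Barron [5] showed that, in a Hilbert space, a convex combination of arbitrarily many bounded units can be approximated by $n$ of them within $O(n^{-1/2})$. For perceptrons, the natural domain of this estimate is the unit ball in variation with respect to half-spaces. Up to scaling and additive constants, this ball contains Barron's class defined by a weighted Fourier transform.

For networks with one hidden layer, the exponent $\frac12$ can be improved only slightly. Makovoz [13] raised it to $\frac12+\frac1{2d}$, where $d$ is the number of variables. Barron [4] and Makovoz [13] proved, for bounded output weights and under mild conditions on the activation function, that it cannot exceed $\frac12+\frac1d$. Kůrková and Sanguineti [10] derived this limit from two properties of the set of hidden-unit functions, one of which is polynomial growth of its covering numbers. They suggested that networks with more hidden layers, for which this property can fail, might do better. Siegel and Xu [16] later showed that Makovoz's exponent is the exact one for a single hidden layer with a sigmoidal activation function of bounded variation.

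Less is known about more layers. Maiorov and Pinkus [12] constructed a special sigmoidal function for which two hidden layers of fixed size give arbitrary accuracy, but this does not apply to standard activation functions. For deep ReLU networks and Barron's class, Ma and Yang [11] obtained the exponent $\frac12+\frac1d$, up to logarithmic factors. Kong et al. [9] showed that Heaviside networks of any depth cannot approximate nonconstant continuous functions uniformly at a rate better than $1/n$. To our knowledge, the exponents previously published for these classes, with standard activation functions and depth independent of $n$, are all at most $\frac12+O(\frac1d)$.

In this paper, we confirm the suggestion made in [10] for large $d$, and we show that no limit of the form $\frac12+\frac Cd$ holds for two hidden layers. For $d\ge10$, the excess of the exponent over $\frac12$ is at least $1/(400\sqrt{d\ln d})$ (Theorem 5.1). This holds for every sigmoidal activation function, with bounded output weights, and with the units of both layers counted. Further layers and unrestricted output weights gain another factor of order $\ln d$ (Theorem 6.2). The first exponent exceeds $\frac12+\frac1d$ for $d\ge2.4\cdot10^6$, and the second for $d\ge489$. We do not claim that either is optimal.

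The proofs adapt the polynomial method of computational complexity. An oscillating function of a long sum can be replaced by a polynomial of low degree outside an event of small probability. This idea appears in Aspnes et al. [3] and in Alman and Williams [2], and Malykhin [14] obtained low-dimensional approximations of the trigonometric system in measure. Merging many terms into one polynomial is used by Alman, Chan and Williams [1] and, modulo prime powers, by Chan and Williams [6].

Two additional difficulties arise here. The polynomials must be computable by a single layer of perceptrons, and the exceptional events are far more probable than the accuracy that we need. We overcome both by constructing nearly unbiased random quotients of trigonometric polynomials with few frequencies.

## 2 Approximation by multilayer perceptron networks

Let $\Omega=[0,1]^d$, and let $\|\cdot\|$ be the norm of $L_2(\Omega)$. The *deviation* of a set $F$ from a set $N$ is $\delta(F,N)=\sup_{f\in F}\inf_{g\in N}\|f-g\|$.

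A *sigmoidal* function is a Borel function $\sigma:\mathbb R\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. The *Heaviside function* $\vartheta$ is the characteristic function of $[0,\infty)$. We write $P_d(\sigma)$ for the set of functions $\sigma(v\cdot x+b)$ on $\Omega$, and we put $H_d=P_d(\vartheta)$. The *unit ball in variation with respect to half-spaces* is
$$B_d=\operatorname{cl}\operatorname{conv}(H_d\cup-H_d).$$

In a network with $\ell$ hidden layers, each hidden unit applies $\sigma$ to an affine function of the outputs of the preceding layer, or of $x$ in the first layer. The network output is a linear combination of the units in the last hidden layer. By $N_{\ell,n}(\sigma)$ we denote the set of outputs of such networks with at most $n$ hidden units **in total**. By $N_{\ell,n}(\sigma,c)$ we denote the subset for which the absolute values of the output weights sum to at most $c$. The constant $1$ is a Heaviside unit, and the output $u$ of a Heaviside unit can be copied to the next layer as $\vartheta(u-\frac12)$.

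We use Maurey's argument in the following form. If $X_1,\dots,X_n$ are independent copies of a square-integrable random element $X$ of a Hilbert space, then
$$\mathbb E\Big\|\frac1n\sum_jX_j-\mathbb EX\Big\|^2=\frac1n\mathbb E\|X-\mathbb EX\|^2\le\frac1n\mathbb E\|X\|^2.\tag{1}$$
The next theorem, due to Makovoz [13] and Siegel and Xu [16], serves only for comparison.

**Theorem 2.1** *Let $d\ge2$, $c\ge1$, and let $\sigma$ be a nondecreasing sigmoidal function. The supremum of all $\alpha$ such that $\delta(B_d,N_{1,n}(\sigma,c))=O(n^{-\alpha})$ is $\frac12+\frac1{2d}$.*

The following standard observation reduces our constructions to Heaviside units.

**Lemma 2.2** *For every sigmoidal $\sigma$, $N_{\ell,n}(\vartheta,c)\subseteq\operatorname{cl}N_{\ell,n}(\sigma,c)$. If $\sigma$ is nondecreasing, then $\operatorname{cl}\operatorname{conv}(P_d(\sigma)\cup-P_d(\sigma))=B_d$.*

**Proof.** A Heaviside unit beyond the first layer has finitely many possible inputs. Raising its bias slightly makes its argument nonzero on all of them without changing its output. Do the same for first-layer units with $v=0$. Then all arguments are nonzero for almost every $x$.

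Replace $\vartheta(\cdot)$ by $\sigma(t\,\cdot)$ and let $t\to\infty$. By induction on the layers, each unit converges almost everywhere to the original one. Dominated convergence gives the first assertion.

A nondecreasing $\sigma$ agrees outside a countable set with a distribution function, that is, with an average of translates of $\vartheta$. So $P_d(\sigma)\subseteq B_d$. The rescaling above gives $H_d\subseteq\operatorname{cl}P_d(\sigma)$. □

Below, $C$ denotes positive constants depending only on $d$. To prove a rate $O(n^{-\alpha})$, it suffices to consider $f\in\operatorname{conv}(H_d\cup-H_d)$ and a sequence of values $n\to\infty$ with bounded consecutive ratios, and to achieve error $Cn^{-\alpha}$ with $Cn$ units.

We also use the elementary estimate
$$\sum_{l=0}^D\frac{u^l}{l!}\le\Big(\frac Te\Big)^D\sum_{l=0}^D\frac{D^l}{l!}\le T^D\qquad\text{for }T\ge e,\quad 0\le u\le TD/e.\tag{2}$$

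## 3 Smoothing of half-spaces

As in [13], we apply (1) to differences of nearby half-spaces. What remains is an average of cosines with frequencies on a lattice.

**Lemma 3.1** *Let $f\in\operatorname{conv}(H_d\cup-H_d)$, let $K\ge2$ be an integer, and put $L=2+\ln K$. There exists $\tilde f:\Omega\to[-1,1]$ with the following properties.*

*(i) There are a random $\xi\in\mathbb Z^d$ with $\|\xi\|_\infty<K^2$ and a random $\varphi\in\mathbb R$ such that, for all $x\in\Omega$,*
$$\tilde f(x)=L\,\mathbb E\cos(\xi\cdot x/K+\varphi).$$

*(ii) Let $\Pi:\Omega\to\Omega$ be measurable, with $\|\Pi(x)-x\|_\infty\le1/K$. For every $n$ there are signs $\epsilon_j$ and $h_j,h_j'\in H_d$ such that*
$$\Big\|f-\tilde f\circ\Pi-\frac1n\sum_{j=1}^n\epsilon_j(h_j-h_j'\circ\Pi)\Big\|\le\frac C{\sqrt{nK}}.$$

**Proof.** Write $f=\mathbb E\,\epsilon h$ with a random sign $\epsilon$ and a random $h(x)=\vartheta(v\cdot x+b)$. We may assume that $\|v\|_1=1$ and $|b|\le2$. Obtain $v'$ by rounding each coordinate of $v$ towards zero to a multiple of $1/K$.

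Let $\beta\in[-\pi,\pi]$ be independent of $(\epsilon,h)$, with a Jackson kernel as its density [7, Chapter 7]. This density is a trigonometric polynomial of degree less than $K$, and $\mathbb E|\beta|\le C/K$. Let $\chi$ be the characteristic function of $[0,\pi]+2\pi\mathbb Z$, and set
$$h'(x)=\chi(v'\cdot x+b+\beta),\qquad\tilde f=\mathbb E\,\epsilon h'.$$
On $\Omega$, the argument of $\chi$ ranges over an interval of length at most $1$. Hence $h'\in H_d$, and $|\tilde f|\le1$.

(i) The Fourier series of $\chi$ gives
$$\mathbb E\chi(t+\beta)=\frac12+\sum_{1\le l<K}c_l\cos(lt+\varphi_l),\qquad 0\le c_l\le1/l.$$
The coefficients, including the constant, sum to at most $L$. Each $lv'$ has the form $\xi/K$ with $\|\xi\|_\infty<K^2$. Absorb $\epsilon$ into the phase, and assign any unused probability to $\xi=0$, $\varphi=\pi/2$.

(ii) Put $t=v\cdot x+b$ and $\Delta=(d+1)/K+|\beta|$. Then $|t|\le3$, and the argument of $\chi$ in $h'(\Pi(x))$ differs from $t$ by at most $\Delta$. If $\Delta<0.1$, then $h(x)\ne h'(\Pi(x))$ implies $|t|\le\Delta$. This happens on a set of measure at most $2d\Delta$, since $\|v\|_\infty\ge1/d$.

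Thus $\|h-h'\circ\Pi\|^2\le10d\Delta$, and the same bound is trivial when $\Delta\ge0.1$. So $\mathbb E\|h-h'\circ\Pi\|^2\le C/K$. Apply (1) to $\epsilon(h-h'\circ\Pi)$. □

## 4 Quotients of trigonometric polynomials with few frequencies

The frequencies in Lemma 3.1 range over about $K^{2d}$ points. We shall estimate $\tilde f$ by a random quotient whose numerator and denominator use only $K^{O(\sqrt{d\ln d})}$ fixed frequencies.

The first step replaces an angle by a trigonometric polynomial in that angle. For an integer $m\ge3$, let
$$S(t)=2\sum_{l=1}^{m-1}(-1)^{l+1}\Big(\frac1l-\frac1m\Big)\sin lt.$$
This is a Fejér mean of the $2\pi$-periodic function equal to $t$ on $(-\pi,\pi)$.

**Lemma 4.1** *Let $\tau,\tau_1,\dots,\tau_r$ be independent and uniform on $(-\pi,\pi)$. Then*

*(i) $\lambda=\mathbb Ee^{i(S(\tau)-\tau)}$ is real, and $1-2/m\le\lambda\le1$;*

*(ii) $\mathbb P\big(|\sum_aS(\tau_a)|\ge A\big)\le2\exp\big(-3A^2/(2\pi^2r)\big)$ for every $A>0$.*

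**Proof.** (i) As $S$ is odd, $\lambda=\mathbb E\cos(S(\tau)-\tau)$. By Parseval's identity,
$$\mathbb E(S(\tau)-\tau)^2=2\Big(\frac{m-1}{m^2}+\sum_{l\ge m}\frac1{l^2}\Big)\le\frac4m.$$
Now use $\cos t\ge1-t^2/2$.

(ii) The Fejér kernel is a probability density, so Jensen's inequality gives
$$\mathbb Ee^{uS(\tau)}\le\mathbb Ee^{u\tau}=\frac{\sinh\pi u}{\pi u}\le e^{\pi^2u^2/6}.$$
Apply the exponential Markov inequality with $u=\pm3A/(\pi^2r)$. □

For the rest of this section and in Section 5, let $d\ge10$, let $\rho$ be a positive integer, and put
$$s=\sqrt{d\ln d},\qquad K=d^\rho,\qquad r=2d\rho,\qquad m=10d.$$
Let $D$ be the least even integer with $D\ge24.5\,s\rho$. "Large $\rho$" means larger than a bound depending only on $d$.

Let $\gamma_1,\dots,\gamma_r$ list the vectors $d^{\,l}\mathbf e_k/K$ with $0\le l<2\rho$ and $1\le k\le d$, where the $\mathbf e_k$ are the coordinate vectors. Let $\Lambda$ consist of all sums of at most $D$ vectors of the form $u\gamma_a$, with $u\in\mathbb Z$ and $0<|u|\le md$. Repetitions and the empty sum are allowed. Since $s>4.79$,
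$$\operatorname{card}\Lambda\le\binom{2mdr+D}{D}\le\Big(\frac{40e\,d^3}{24.5\,s}+e\Big)^D\le d^{3D}.\tag{3}$$
For large $\rho$, every $\omega\in\Lambda$ satisfies $\|\omega\|_1\le DmK\le K^2$.

Denote by $\mathcal T$ the set of functions
$$\sum_{\omega\in\Lambda}\big(a_\omega\cos(\omega\cdot x)+b_\omega\sin(\omega\cdot x)\big)\quad\text{with}\quad\sum_{\omega}(|a_\omega|+|b_\omega|)\le4\sqrt K\,d^D.$$
Finally, let $\operatorname{clip}(u)=\max(-1,\min(1,u))$.

**Lemma 4.2** *Let $\rho$ be large, and let $\tilde f$ be as in Lemma 3.1. There exist a number $\kappa\ge3/4$ and random functions $Y,Z\in\mathcal T$, with $Z\ge1$, such that for every $x\in\Omega$ the variable $R(x)=\operatorname{clip}(Y(x)/Z(x))$ satisfies*
$$\Big|\mathbb ER(x)-\frac\kappa2\tilde f(x)\Big|\le e^{-K},\qquad\operatorname{Var}R(x)\le\frac C{K^2}.$$

**Proof.** *Construction.* Put $g=K^3$ and $M=L\lambda^{-r}/2$. Lemma 4.1(i) gives
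$$\lambda^{-r}\le e^{2r/(m-2)}\le e^{\rho/2}\le K^{1/4}.$$
Thus $1\le M\le\sqrt K$ for large $\rho$.

Take independent copies $(\xi_j,\varphi_j)$, $1\le j\le g$, of $(\xi,\varphi)$. Expanding the coordinates of $\xi_j$ in base $d$, write $\xi_j/K=\sum_a\xi_{ja}\gamma_a$ with integers $|\xi_{ja}|<d$. Let the variables $\alpha_{ja}$ be uniform on $(-\pi,\pi)$, independent of each other and of these copies. Define
$$\tau_{ja}(x)=\xi_{ja}\gamma_a\cdot x+\alpha_{ja},\qquad U_j(x)=\sum_{a=1}^rS(\tau_{ja}(x)),\qquad\zeta_j=e^{i(\varphi_j-\sum_a\alpha_{ja})}.$$
With $P(u)=\sum_{l<D}(iu)^l/l!$, set
$$Y=\frac Mg\sum_j\operatorname{Re}\big(\zeta_jP(U_j)\big),\qquad V=\frac Mg\sum_j\frac{U_j^D}{D!},\qquad Z=1+V.$$
As $D$ is even, $V\ge0$.

Each $U_j$ is a combination of exponentials $e^{iu\gamma_a\cdot x}$ with integers $|u|\le md$. The absolute values of its coefficients sum to at most $2r(1+\ln m)$. This is at most $dD/e$, because $1+\ln(10d)\le2s$. Such coefficient sums are submultiplicative, so (2) with $T=d$ shows that $Y,Z\in\mathcal T$.

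We compare $Y$ with
$$Y_0=\frac Mg\sum_j\operatorname{Re}\big(\zeta_je^{iU_j}\big).$$
Taylor's formula gives $|P(u)-e^{iu}|\le u^D/D!$ for real $u$, so $|Y-Y_0|\le V$. Consequently,
$$|Y/Z|\le\max(1,|Y_0|)\le M,\qquad|Y/Z-Y_0|\le(1+|Y_0|)\min(V,1).\tag{4}$$

*Means.* Fix $x$. Conditionally on all $(\xi_j,\varphi_j)$, the angles $\tau_{ja}$ are independent and uniform modulo $2\pi$. Hence the array of these angles modulo $2\pi$ is independent of all $(\xi_j,\varphi_j)$, and its law does not depend on $x$. Put
$$\theta_j=\xi_j\cdot x/K+\varphi_j,\qquad W_j=e^{-i\sum_a\tau_{ja}}P(U_j),\qquad W_j^0=e^{-i\sum_a\tau_{ja}}e^{iU_j}.$$
Then $\zeta_jP(U_j)=e^{i\theta_j}W_j$ and $\zeta_je^{iU_j}=e^{i\theta_j}W_j^0$. The variables $W_j$, $W_j^0$ and $Z$ depend only on the array, and $\mathbb EW_j^0=\lambda^r$.

The number $\mu=\mathbb E(W_j/Z)$ depends on neither $j$ nor $x$. It is real, because reversing the signs of all angles preserves $Z$ and conjugates $W_j$. With $\kappa=\lambda^{-r}\mu$, independence and Lemma 3.1(i) give the exact identities
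$$\mathbb EY_0=\tfrac12\tilde f(x),\qquad\mathbb E(Y/Z)=\tfrac\kappa2\tilde f(x).\tag{5}$$

*Fluctuations.* The variable $Y_0$ is an average of $g$ independent variables bounded by $M$, and $g/M^2\ge K^2$. Since $|\mathbb EY_0|\le\frac12$, (1) and Hoeffding's inequality yield
$$\operatorname{Var}Y_0\le K^{-2},\qquad\mathbb P(|Y_0|>1)\le2e^{-K^2/8}.\tag{6}$$

Next,
$$\frac{D^2}{6\pi^2r}\ge\frac{24.5^2}{12\pi^2}\ln K\ge5\ln K.$$
By Lemma 4.1(ii) and a union bound, all $|U_j|$ are at most $D/3$, except with probability at most $2K^{-2}$. When they are, $V\le M(e/3)^D\le MK^{-2}\le K^{-3/2}$. Therefore
$$\mathbb E\min(V,1)^2\le3K^{-2}.\tag{7}$$

*Conclusion.* By (4), (6) and (7),
$$\mathbb E(Y/Z-Y_0)^2\le12K^{-2}+8M^2e^{-K^2/8}.$$
Hence $\mathbb E(Y/Z-\tilde f(x)/2)^2\le CK^{-2}$. Clipping does not increase the distance to $\tilde f(x)/2$, so the variance bound follows.

By (4) and (6), clipping changes the mean of $Y/Z$ by at most $2Me^{-K^2/8}$, which is at most $e^{-K}$ for large $\rho$. With (5), this gives the bound on the mean.

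Finally, $\frac1g\sum_j|W_j-W_j^0|\le V/M\le V$ and $|W_j^0|=1$. So, by (7),
$$|\mu-\lambda^r|\le\mathbb E\frac{2V}{1+V}\le\frac4K.$$
Thus $|\kappa-1|\le4K^{-3/4}\le\frac14$ for large $\rho$. □

The next lemma is one-dimensional stratified sampling. It lets perceptrons perform the division, since $\vartheta(Y/Z-t)=\vartheta(Y-tZ)$ when $Z>0$.

**Lemma 4.3** *Let $u$ be uniform on $(0,1)$, and put $t_l=-1+2(l-1+u)/K$ for $1\le l\le K$. For every $y\in\mathbb R$, the variable*
$$Q(y)=-1+\frac2K\sum_{l=1}^K\vartheta(y-t_l)$$
*has mean $\operatorname{clip}(y)$ and differs from it by at most $2/K$.*

**Proof.** The points $t_l$ are uniform on $K$ consecutive intervals that partition $[-1,1]$. So the mean is $-1+\int_{-1}^1\vartheta(y-t)\,dt=\operatorname{clip}(y)$. At most one summand depends on $u$. □

## 5 Improvement of the exponent by a second hidden layer

In Maurey's argument, $K$ units estimate a function with variance of order $1/K$. Lemmas 4.2 and 4.3 provide a block of $K$ second-layer units with variance of order $1/K^2$ and negligible bias. We average many such blocks, all of which share one first layer.

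**Theorem 5.1** *Let $d\ge10$, and let $\sigma$ be any sigmoidal function. Then*
$$\delta\big(B_d,N_{2,n}(\sigma,10)\big)=O\Big(n^{-\frac12-\frac1{400\sqrt{d\ln d}}}\Big),$$
*where the implied constant depends only on $d$.*

**Proof.** By Lemma 2.2, we may take $\sigma=\vartheta$. For large $\rho$, put
$$G=\lceil K^{200s-1}\rceil,\qquad n=GK,\qquad\varepsilon=(nK)^{-1/2}.$$
These values of $n$ have bounded consecutive ratios. Moreover, $\varepsilon\le1/K$ and $\varepsilon\le Cn^{-1/2-1/(400s)}$. So it suffices to approximate each $f\in\operatorname{conv}(H_d\cup-H_d)$ within $C\varepsilon$ using $Cn$ units. Take $\tilde f$ from Lemma 3.1, and $Y,Z,R,\kappa$ from Lemma 4.2.

*First layer.* Let $\eta=\varepsilon/(4\sqrt K\,d^D)$. For $\omega\in\Lambda$, the function $\omega\cdot x$ ranges over an interval of length at most $K^2$. Hence at most $K^2/\eta+2$ units $\vartheta(\omega\cdot x-t)$ span step functions that approximate both $\cos(\omega\cdot x)$ and $\sin(\omega\cdot x)$ uniformly within $\eta$. By (3) and $D\le24.5s\rho+2$, the number of these units over all $\omega$ is at most
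$$6d^{4D}K^3\sqrt n\le6d^8K^{98s+3}\sqrt n\le6d^8n.$$

Substituting these step functions into $Y$ and $Z$ gives linear combinations $Y^*$ and $Z^*$ of first-layer outputs. They satisfy $|Y^*-Y|\le\varepsilon$ and $|Z^*-Z|\le\varepsilon$ on $\Omega$. In particular, $Z^*\ge\frac12$. We claim that
$$|\operatorname{clip}(Y^*/Z^*)-R|\le6\varepsilon.\tag{8}$$
If $|Y/Z|\le2$, this follows from
$$\frac{Y^*}{Z^*}-\frac YZ=\frac{(Y^*-Y)-(Y/Z)(Z^*-Z)}{Z^*}.$$
If $Y/Z>2$, then $Y^*\ge2Z-\varepsilon\ge Z+\varepsilon\ge Z^*$, so both clipped values equal $1$. The case $Y/Z<-2$ is symmetric.

*Second layer.* Choose the points $t_l$ of Lemma 4.3 independently of $(Y,Z)$, and form the block
$$X=\frac2\kappa\Big(-1+\frac2K\sum_{l=1}^K\vartheta(Y^*-t_lZ^*)\Big)=\frac2\kappa\,Q(Y^*/Z^*).$$
By Lemma 4.3 and (8), at every $x$,
$$|Q(Y^*/Z^*)-R|\le8/K,\qquad|\mathbb EQ(Y^*/Z^*)-\mathbb ER|\le6\varepsilon.$$
Since $e^{-K}\le\varepsilon$ for large $\rho$, Lemma 4.2 gives
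$$|\mathbb EX(x)-\tilde f(x)|\le C\varepsilon,\qquad\operatorname{Var}X(x)\le CK^{-2}.$$

Let $\bar X$ be the average of $G$ independent copies of $X$. By (1),
$$\mathbb E\|\bar X-\tilde f\|^2\le C\Big(\varepsilon^2+\frac1{GK^2}\Big)=2C\varepsilon^2.$$
Fix a realization satisfying this bound. The first-layer units are not random, so all blocks share them. The second layer has $GK=n$ units and one constant unit. Its output weights have absolute sum $6/\kappa\le8$.

*Remainder.* Add the sum from Lemma 3.1(ii), with $\Pi$ the identity. This requires $2n$ first-layer units and their $2n$ copies in the second layer, with output weights of absolute sum $2$. The resulting network has at most $Cn$ units, output weights of absolute sum at most $10$, and error at most $C\varepsilon$. □

Together with Theorem 2.1 and Lemma 2.2, this separates one hidden layer from two on the same ball and under the same constraint on output weights.

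**Corollary 5.2** *For every $A>0$ there is $d_0$ with the following property. Let $d\ge d_0$, let $\sigma$ be a nondecreasing sigmoidal function, and let $B=\operatorname{cl}\operatorname{conv}(P_d(\sigma)\cup-P_d(\sigma))$. Then*
$$\delta(B,N_{2,n}(\sigma,10))=O\big(n^{-\frac12-\frac Ad}\big),$$
*whereas $\delta(B,N_{1,n}(\sigma,10))=O(n^{-\alpha})$ implies $\alpha\le\frac12+\frac1{2d}$.*

**Proof.** We have $B=B_d$, and $d\ge400A\sqrt{d\ln d}$ for all sufficiently large $d$. □

## 6 Improvement by further hidden layers

With more layers, Taylor's formula can be replaced by an exact congruence of Fleck's type. The residue is then extracted in stages, as in the depth-size tradeoffs of Siu, Roychowdhury and Kailath [17].

We choose new parameters in this section. Let $p\ge5$ be a prime and $\nu$ a positive integer. Consider strings $z\in\{0,\dots,p-1\}^r$, where
$$r\le\tfrac6{11}\,\nu p^2\ln p.\tag{9}$$
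A *cylinder* is the characteristic function of the set of strings with prescribed values at fewer than $7p\nu$ positions.

**Lemma 6.1** *There are at most $p^{15p\nu}$ cylinders. Let $g<p^{7\nu}$, and for $1\le j\le g$ let $T_j(z)=\sum_at_{ja}(z_a)$, where the functions $t_{ja}$ take nonnegative integer values. Then $\sum_j\cos(2\pi T_j/p)$ is a linear combination of cylinders and of at most $8p^2p^\nu$ Heaviside units. These units form $8p$ layers, each receiving the cylinders and the earlier layers as inputs.*

**Proof.** Put $D=7p\nu$, $q=p^{7\nu}$ and $w=p^\nu$. By (9) and $e\ln p\le11p^{1/11}$, we have $er/D\le p^{12/11}$. So, by (2), there are at most $p^{12D/11}\le w^{8p}$ sets of fewer than $D$ positions. The number of cylinders is therefore at most $p^Dw^{8p}=p^{15p\nu}$.

For $0\le u<p$, let $n_u(z)$ count the indices $j$ with $T_j(z)\equiv u\pmod p$. The required sum is a linear combination of these $p$ counts. In the ring $\mathbb Z[y]/(y^p-1)$,
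$$\sum_un_u(z)y^u=\sum_j\prod_{a=1}^r\Big(1+\big(y^{t_{ja}(z_a)}-1\big)\Big).$$
Each $y^t-1$ is divisible by $y-1$, and $(y-1)^p$ is divisible by $p$ in this ring. So any product of at least $D$ factors $y^t-1$ is divisible by $q$. Expanding and comparing coefficients gives
$$n_u(z)\equiv A_0(z):=\sum_{\operatorname{card}I<D}c_I(z_I)\pmod q,$$
where $c_I$ depends only on the digits at positions in $I$ and takes values in $\{0,\dots,q-1\}$. Thus $A_0$ is a linear combination of cylinders, and $0\le A_0<qw^{8p}$.

For $l=1,\dots,8p$, define
$$A_l=A_{l-1}-qw^{8p-l}\sum_{k=1}^{w-1}\vartheta\big(A_{l-1}-kqw^{8p-l}\big).$$
By induction, $A_l\equiv n_u\pmod q$ and $0\le A_l<qw^{8p-l}$. As $0\le n_u<q$, we get $A_{8p}=n_u$. Each step uses one layer, with fewer than $w$ units for each of the $p$ values of $u$. □

**Theorem 6.2** *For every $d\ge2$ there is $\ell\le50\sqrt{d/\ln d}$ such that, for every sigmoidal function $\sigma$,*
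$$\delta\big(B_d,N_{\ell,n}(\sigma)\big)=O\Big(n^{-\frac12-\frac1{55}\sqrt{\frac{\ln d}{d}}}\Big),$$
*where the implied constant depends only on $d$.*

**Proof.** Again we may take $\sigma=\vartheta$.

*Parameters.* Put $u=\sqrt{d/\ln d}\ge\sqrt e$. By Bertrand's postulate, there is a prime $p\in(3u,6u]$, and $p\ge5$. For large $\nu$, set
$$\rho=\Big\lfloor\frac{6\nu}{1+11d/(p^2\ln p)}\Big\rfloor,\qquad K=p^\rho,\qquad r=d\rho,\qquad n=p^{15p\nu}.$$
Then (9) holds, and
$$p^{6\nu}\ge Ke^{11r/p^2}.\tag{10}$$

Let $\Pi$ round each coordinate down to an element of $\{0,1/K,\dots,(K-1)/K\}$. Let $z=z(x)$ list the $r$ base-$p$ digits of the coordinates of $K\Pi(x)$. Every function of one digit, and every coordinate of $\Pi$, is a linear combination of the $dK\le dn$ units $\vartheta(x_k-l/K)$ with $0\le l<K$. Thus each cylinder is one unit in a second layer, and so is each $h'\circ\Pi$ with $h'\in H_d$.

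*Sampling.* Given $f\in\operatorname{conv}(H_d\cup-H_d)$, take $\tilde f$ and $(\xi,\varphi)$ from Lemma 3.1. The phase is additive over the digits:
$$\xi\cdot\Pi(x)/K+\varphi=\sum_{a=1}^r\theta_a(z_a).$$
The convex hull of the $p$-th roots of unity contains the circle of radius $\lambda=\cos(\pi/p)$ centred at $0$. So, conditionally on $(\xi,\varphi)$, we can choose independent $t_a(k)\in\{0,\dots,p-1\}$, one for each position $a$ and digit value $k$, with
$$\mathbb Ee^{2\pi it_a(k)/p}=\lambda e^{i\theta_a(k)}.$$
Put $T(z)=\sum_at_a(z_a)$. The random function $L\lambda^{-r}\cos(2\pi T(z(x))/p)$ has mean $\tilde f\circ\Pi$.

The quantity $-2p^2\ln\cos(\pi/p)$ decreases with $p$, because the Taylor series of $-\ln\cos$ has nonnegative coefficients. At $p=5$ it is less than $10.6$. Average $n/p^\nu$ groups of $p^{7\nu}-1$ copies of the random function, all independent. By (1) and (10), some realization has squared distance from $\tilde f\circ\Pi$ at most
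$$\frac{2L^2\lambda^{-2r}}{np^{6\nu}}\le\frac{2(2+\rho\ln p)^2e^{-0.4d\rho/p^2}}{nK}\le\frac C{nK}.$$

*Network.* Apply Lemma 6.1 to each group, sharing the cylinders, and add the sum from Lemma 3.1(ii). After copying units forward, we obtain a network with $8p+2\le50u$ hidden layers, at most $Cn$ units, and error at most $C(nK)^{-1/2}$.

By the choice of $\rho$, we have $K\ge n^{2\gamma}/p$, where
$$\gamma=\frac1{5\,\big(p+11d/(p\ln p)\big)}.$$
The inequality $\ln t\le t/e$, with $t=(\ln d)/9$, gives $\ln p\ge\frac12\ln(9d/\ln d)\ge0.479\ln d$. Hence
$$p+\frac{11d}{p\ln p}\le p+\frac{23u^2}p\le11u,$$
and so $\gamma\ge1/(55u)$. □

## 7 Discussion

We have shown that, in high dimensions, the limit $\frac12+\frac1d$ fails as soon as a second hidden layer is allowed. It fails even for Heaviside units, with bounded output weights and with all hidden units counted. The excess of the exponent over $\frac12$ grows by a factor of order at least $\sqrt{d/\ln d}$. This agrees with the mechanism suggested in [10]: a second-layer unit has a number of parameters that grows with $n$, so the argument based on polynomial covering numbers no longer applies.

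Our networks may have of the order of $n^2$ weights, and we claim no improvement in terms of the number of weights. The estimates are asymptotic in $n$ for fixed $d$, and the numerical constants have not been optimized.

For Heaviside networks, no depth gives an exponent above $1$, by the argument of [9]. The function $x_1=\int_0^1\vartheta(x_1-t)\,dt$ belongs to $B_d$. On every line parallel to the first axis, a network with $n$ units is a step function with at most $n+1$ steps. Its $L_2$-error is therefore at least $1/(\sqrt{12}\,(n+1))$. It remains open whether the optimal exponent for Heaviside networks with two hidden layers tends to $\frac12$ as $d\to\infty$.
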